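\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\esp}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\ba}{\mathbf a}
\newcommand{\mm}{\mathsf m}
\newcommand{\hC}{\hat\ell_C}
\newcommand{\hP}{\hat\ell_\Psi}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\res}{res}

\title{Real-Time Tracking of Constrained Markov Decision Processes\\ at Every Instant with Phantom Estimators of All Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
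We consider on-line control of a constrained, average cost, unichain Markov decision process with unknown, time varying parameters. Krishnamurthy and V\'azquez Abad gave a consistent gradient estimator that needs only the observed trajectory, and an ODE limit for the resulting local optimization algorithm. We strengthen both results. First, by remembering the last action taken in each state, we estimate derivatives of every order, and the costs of policies that are never applied. For derivatives and nearby policies the error has the minimax order, uniformly up to the boundary of the policy set. Second, we use these estimates in a model free policy gradient algorithm. If the parameters change by at most $\Delta$ per step, then at any instant after an initial transient the policy in use is, with high probability, feasible and globally optimal to within $\tilde O(\Delta^{1/3})$. Neither irreducibility nor a constraint qualification is assumed. No controller has a better exponent, even when the drift is known to be linear in time.
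\end{abstract}

\section{Introduction}

This paper is about keeping the policy of a constrained Markov decision process (MDP) close to optimal while its parameters change.

\paragraph{Constrained MDP.}
There is a finite state space $S$, a finite action set $\cU_i$ for each $i\in S$, and thresholds $\gamma_1,\dots,\gamma_L\in[0,1]$. Put $U=\max_i|\cU_i|$ and $\cZ=\{(i,a):i\in S,\ a\in\cU_i\}$. A \emph{model} $\cM=(A,c,\beta_1,\dots,\beta_L)$ consists of transition probabilities $A(j\mid i,a)$ and functions $c,\beta_l:\cZ\to[0,1]$. A policy $\theta$ takes action $a$ in state $i$ with probability $\theta_{ia}$. In a unichain model every policy has one recurrent class. It therefore has a unique invariant law $\pi_\theta$ on $S$, and $\mu_\theta(i,a)=\pi_\theta(i)\theta_{ia}$ on $\cZ$. Writing $\mu f=\sum_z\mu(z)f(z)$, the problem is
\begin{equation}\label{cmdp}
C^*=\min_\theta\ C(\theta)\quad\text{subject to}\quad B_l(\theta)\le0,\quad l=1,\dots,L,
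\end{equation}
where $C(\theta)=\mu_\theta c$ and $B_l(\theta)=\mu_\theta\beta_l-\gamma_l$. History dependent policies do no better \cite{Alt}. We call the model \emph{feasible} if some policy meets the constraints, and we put $v(\theta)=\max\{0,B_1(\theta),\dots,B_L(\theta)\}$.

The system follows an unknown deterministic sequence of models $\cM_1,\cM_2,\dots$. At time $t$ the controller selects a policy $\theta_t$ and draws from it an action $u_t$ in the current state $X_t$. It sees the values of $c_t$ and $\beta_{l,t}$ at $Z_t=(X_t,u_t)$, and $X_{t+1}$ is drawn from $A_t(\cdot\mid Z_t)$. There are no resets. The \emph{tracking error} is
\[
e_t=\max\{C_t(\theta_t)-C_t^*,\ v_t(\theta_t)\},
\]
computed in the model $\cM_t$. The distance $d(\cM,\cM')$ is the largest of the total variation distances between corresponding transition laws and the absolute differences between corresponding values of $c$ and $\beta_l$.

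\paragraph{Objectives.}
Krishnamurthy and V\'azquez Abad \cite{KV} approach this problem without estimating $A$. Their central result (Theorem 3 of \cite{KV}) is that a weak derivative estimator built from ``frozen phantoms'' is consistent for the gradient of $C$, in a constant model and at a policy with positive action probabilities. Their Theorem 4 identifies its bias over short batches. Their Propositions 1 and 2 show that the associated stochastic gradient algorithms converge weakly to biased ODEs, truncated away from the boundary, whose unbiased versions are attracted to regular local Kuhn--Tucker points. Tracking is demonstrated there by simulation. We want an estimator that sees beyond the first derivative, and a finite time, global bound on $e_t$.

\paragraph{Summary of main results.}
Let $H$ bound the span of the solutions of the Poisson equation (Assumption \ref{as}). Every unichain model has a finite $H$.

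\medskip\noindent\textbf{\emph{1. Parameter free estimation to all orders.}}
We weight each observed cost by a likelihood ratio that involves only the most recent action in each state. From $N$ observations under one policy, this consistently estimates the cost of every policy with the same support. We call these other policies \emph{phantom policies}. For nearby phantom policies, and for derivatives of any fixed order in exponential coordinates, the error is
\[
O\bigl(\sqrt{H/N}+Hd\bigr)
\]
when the model moves by at most $d$ during the batch (Theorem \ref{thm:est}). The constant does not depend on the policy or on the numbers of states and actions. Both terms are optimal.

\medskip\noindent\textbf{\emph{2. Global tracking at every instant.}}
For a target accuracy $\epsilon$ we construct a policy gradient algorithm that stores $O((L+1)|S|U)$ numbers. If the model has been nearly constant over the last $\tilde O(\epsilon^{-2})$ steps, then $e_t\le\epsilon$ with high probability, whatever happened earlier (Theorem \ref{thm:track}). For models moving at speed $\Delta$ this gives $e_t=\tilde O(\Delta^{1/3})$. Here $\tilde O$ hides logarithms and a polynomial in $|S|$, $U$ and $H$. The model need only be unichain and feasible, so $C_t^*$ may jump under an arbitrarily slow drift. Theorem \ref{thm:low} shows that the exponent $1/3$ is optimal, and that it cannot be reached for all $\Delta$ without tuning.

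\paragraph{Context. Average versus instantaneous tracking.}
Regret bounds control a sum over time. They allow bursts of poor policies during exploration or after scheduled restarts, and they usually let slack at one time pay for violation at another. A quality of service constraint calls for a bound on each $e_t$. The two criteria have different minimax rates. In smoothly varying bandits the average error can be of smaller order than $\Delta^{1/3}$ \cite{JXKF}, whereas Theorem \ref{thm:low} shows that smoothness does not improve the exponent of the instantaneous error.

\section{Problem Formulation and Discussion}

\subsection{Exponentially Perturbed Randomized Policies}

Fix a unichain model. For a policy $\theta$ and $f:\cZ\to\mathbb R$, let $Q$ and $h$ solve the Poisson equation
\begin{equation}\label{poisson}
Q(z)=f(z)-\mu_\theta f+\sum_jA(j\mid z)h(j),\qquad h(i)=\sum_a\theta_{ia}Q(i,a).
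\end{equation}
Put $D_\theta^f(i,a)=Q(i,a)-h(i)$ and $\spn f=\max f-\min f$. Functions on $S$ are also regarded as functions on $\cZ$.

\begin{assumption}\label{as}
The model is unichain, and $H\ge1$ is an integer such that $\spn Q\le H\spn f$ for all $\theta$ and $f$.
\end{assumption}

Such an $H$ always exists, because the fundamental matrix is continuous on the compact set of policies. Periodic chains and transient states are allowed. If all policies mix in time $t_{\rm mix}$, one can take $H=O(t_{\rm mix})$.

We have $|D_\theta^f|\le H\spn f$ and $\sum_a\theta_{ia}D^f_\theta(i,a)=0$. Integrating \eqref{poisson} against $\mu_{\theta'}$, and summing it along a trajectory under $\theta$ from any initial state, gives respectively
\begin{gather}
\mu_{\theta'}f-\mu_\theta f=\sum_i\pi_{\theta'}(i)\sum_a(\theta'_{ia}-\theta_{ia})D_\theta^f(i,a),\label{diff}\\
\Bigl|\esp\sum_{t=1}^nf(Z_t)-n\mu_\theta f\Bigr|\le H\spn f.\label{cesaro}
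\end{gather}
For $\psi\in\mathbb R^\cZ$ define
\[
\theta^\psi_{ia}=\frac{\theta_{ia}e^{\psi_{ia}}}{\sum_{a'}\theta_{ia'}e^{\psi_{ia'}}},\qquad
\|\psi\|=\sum_i\max_a|\psi_{ia}|.
\]
By \eqref{diff}, the gradient of $\psi\mapsto\mu_{\theta^\psi}f$ at $0$ is $G^f(z)=\mu_\theta(z)D^f_\theta(z)$. This is the generalized gradient discussed in \cite{KV}.

During a batch $t=1,\dots,N$, the \emph{record} $\ba(t)=(a_i(t))_{i\in S}$ lists the action taken at the last visit to each state up to and including time $t$. An entry is blank before the first visit, and we set $\psi_{i,\rm blank}=0$. If $f_t(Z_t)$ are the observed values, our estimator is
\begin{equation}\label{est}
\hat J_N(\psi)=\frac{\sum_{t=1}^NW_t\,f_t(Z_t)}{\sum_{t=1}^NW_t},\qquad
W_t=\exp\sum_i\psi_{i,a_i(t)}.
\end{equation}
Its partial derivative in $\psi_{ia}$ at $0$ is denoted by $\hat G^f(i,a)$. It equals the sample covariance of $f_t(Z_t)$ and $\mathbf 1\{a_i(t)=a\}$.

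\subsection{Penalized Constrained MDP Formulation}

The user chooses a final resolution $\tau_*\in\{1,\frac12,\frac14,\dots\}$ and a confidence level $\delta\in(0,1)$. Let $\chi\ge160$ be a sufficiently large absolute integer, and put
\[
\Lambda=|S|U+H,\quad \eta=\frac1{\chi\Lambda},\quad
\iota=\Bigl\lceil\log_2\frac{L+2}{\eta\tau_*\delta}\Bigr\rceil,\quad
E=6\Lambda\iota,\quad M=\frac{500E\iota}{\eta}.
\]
At a dyadic resolution $\tau\in[\tau_*,1]$ put
\[
\rho=\chi\tau,\qquad \nu=\rho/\eta,\qquad \sigma=U\rho,\qquad N=H(|S|+\iota)\tau^{-2}.
\]
Estimation errors will be of order $\tau$, and the gain from a step of order $\rho$.

For a policy with positive entries define
\[
\Psi(\theta)=v(\theta)+\nu R(\theta),\qquad
R(\theta)=\sum_z\log\frac1{\theta_z}+2U\sum_i\log\frac{2(1+\sigma)}{\pi_\theta(i)+\sigma}.
\]
Thus $\Psi\ge0$ penalizes both infeasibility and lack of exploration. The gradient of $\nu R(\theta^\psi)$ at $\psi=0$ is
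\[
r(i,a)=-\nu(1-|\cU_i|\theta_{ia})-G^b(i,a),\qquad b(i)=\frac{2U\nu}{\pi_\theta(i)+\sigma}\le\frac2\eta .
\]
A \emph{direction} is a vector $x\in\mathbb R^\cZ$ with $\|x\|_1\le1$. The predicted changes in $C$ and $\Psi$ along $x$ are
\begin{align*}
\ell_C(x)&=\eta\langle G^c,x\rangle,\\
\ell_\Psi(x)&=\max\Bigl\{0,\ \max_l\bigl(B_l(\theta)+\eta\langle G^{\beta_l},x\rangle\bigr)\Bigr\}-v(\theta)+\eta\langle r,x\rangle .
\end{align*}
The first is linear, the second is convex, and both vanish at $0$. A step along $x$ uses a separate gain $\kappa_i\in[1-10\eta,1+10\eta]$ in each state:
\begin{equation}\label{step}
\theta[\kappa]_{ia}=\theta_{ia}\bigl(1+\eta\kappa_i(x_{ia}-\bar x_i)\bigr),\qquad \bar x_i=\sum_a\theta_{ia}x_{ia}.
\end{equation}
This is again a positive policy. Write $\pi^\kappa$ for its invariant law. We have $\theta[\kappa]=\theta^\psi$ for $\psi_z=\log(\theta[\kappa]_z/\theta_z)$. Since $|x_{ia}-\bar x_i|\le\sum_{a'}|x_{ia'}|$, this $\psi$ satisfies $\|\psi\|\le4\eta\le1/40$.

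\subsection{User's Guide}\label{guide}

Every batch lasts $N$ steps, starts with a blank record and applies the current policy $\theta$. A \emph{stage} consists of $M$ iterations of Steps 1--4 at one resolution.

\medskip\noindent\emph{Input parameters}: $H$, the thresholds $\gamma_l$, $\tau_*$ and $\delta$.

\smallskip\noindent\emph{Step 0. Start}: Let $\theta$ be uniform in every state, set $\tau=1$, and begin a stage.

\smallskip\noindent\emph{Step 1. Evaluation}: From one batch compute the sample averages $\hat\pi$ and $\hat B_l$. Substitute them to obtain $\hat v$, $\hat b$ and $\hat\Psi$. If this is the first iteration of the stage and $\hat\Psi>11E\nu$, return to Step 0.

\smallskip\noindent\emph{Step 2. Gradients}: From one batch compute $\hat G^f$ for $f=c,\beta_1,\dots,\beta_L,\hat b$. Substitute to obtain $\hC$ and $\hP$.

\smallskip\noindent\emph{Step 3. Direction}: Choose a direction $x$ by the first rule that applies.
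\begin{itemize}
\item[(A)] If some direction satisfies $\max\{\hC,0\}+\hP\le-\rho/4$, take it.
\item[(B)] If $\hat\Psi>3E\nu$, minimize $\hC+\hP$ subject to $\hP\le-\rho/4$. Take $x=0$ if this is infeasible.
\item[(C)] Minimize $\hC+\hP$ subject to $\hP\le\rho/4$.
\end{itemize}

\noindent\emph{Step 4. Calibration on phantom policies}: Set all $\kappa_i=1$ and repeat the following $\iota$ times. From a new batch under $\theta$, estimate $\pi^\kappa$ by applying \eqref{est}, with the $\psi$ given after \eqref{step}, to the indicators of the states. Call the result $\hat\pi^\kappa$. Replace each $\kappa_i$ by a minimizer of $|y\hat\pi^\kappa(i)-\hat\pi(i)|$ over $y\in[1-10\eta,1+10\eta]$. After the last round replace $\theta$ by $\theta[\kappa]$.

\smallskip\noindent\emph{Step 5}: When the stage ends, replace $\tau$ by $\max\{\tau/2,\tau_*\}$ and begin another stage.

\begin{remark}
1. Step 3 consists of linear programs with $O(|S|U+L)$ variables and constraints. No transition probability is estimated.

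2. The step size $\eta$ does not shrink with $\tau$. An uncalibrated step could therefore violate a constraint by a second order term much larger than $\tau$. Step 4 removes this term before the new policy is applied. This is where an estimator of finite differences is needed.
\end{remark}

\subsection{Discussion of Other Approaches in the Literature}

\emph{Estimation.} The score function estimator of \cite{BB} is biased by a discount factor. The estimator of \cite{MT} resets its whole trace at one recurrent state. Gradient and Hessian estimators for ergodic models are analyzed in \cite{GMA}. Taylor expansions of stationary costs in terms of weak derivatives of the kernel appear in \cite{HH}. Off-policy methods such as \cite{LLTZ} avoid long products of likelihood ratios by fitting the ratio of invariant laws; in \eqref{est} nothing is fitted. Overwriting a trace at each visit is the idea of replacing traces \cite{SS}. The product form behind \eqref{est} is the Markov chain tree theorem, and Lemma \ref{lem:tree} adapts its proof by Anantharam and Tsoucas \cite{AT}. What we add is its use as an estimator of all orders, with a sharp error bound that needs neither stationarity nor a visit to every state.

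\emph{Time varying models.} Let $V$ be the total variation of the model over $T$ steps or episodes. Without constraints, the optimal regret $\tilde O(V^{1/3}T^{2/3})$ is attained in \cite{WL}, by a model based method in the average reward case. The policy gradient method of \cite{JPSQJ} has regret $\tilde O(V^{1/6}T^{5/6})$, which is an average error $\Delta^{1/6}$ when $V=T\Delta$. It has no constraints, and assumes uniform ergodicity and a bounded distribution mismatch. Constrained episodic problems are treated in \cite{DL,WGSYZ}. The tabular model free bound of \cite{WGSYZ} is $\tilde O(V^{1/3}T^{4/5})$ for known $V$, under Slater's condition and with a cumulative constraint. All of these bound sums over time, and none bounds $e_t$.

\emph{Constant models.} Regret and cumulative violation $\tilde O(\sqrt T)$ are known for average reward constrained MDPs \cite{CJL}. They are now attained efficiently for weakly communicating models, by a model based method with a known Slater constant \cite{YBL}. Last iterate guarantees for regularized primal dual methods in constant models are given in \cite{MACRH,ZWH,Tran}. We know of no earlier rate optimal bound on the policy in use for a time varying constrained MDP.

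\emph{Optimization.} The first sum in $R$ is the log barrier analyzed in \cite{AKLM}, where the optimality bound contains a distribution mismatch coefficient. The second sum removes that coefficient, through a comparison of well visited and poorly visited states of the kind used in \cite{KS,AHKS}. Step 4 plays the role of a second order correction in nonlinear programming \cite{Fle}.

\section{Deterministic Analysis for Constrained MDPs}\label{sec:det}

Throughout this section we fix one model satisfying Assumption \ref{as}, and write $\pi=\pi_\theta$ and $\mu=\mu_\theta$. The letter $K$ denotes absolute constants that may change from line to line. In this section and the next they do not depend on $\chi$.

\subsection{A Product Form for the Last Actions}

Let $\cR$ be the recurrent class of $\theta$. A \emph{configuration} $\omega$ consists of a root $o\in\cR$ and a pair $(a_i,j_i)\in\cU_i\times\cR$ for each $i\in\cR$, such that the arrows $i\to j_i$ lead from every state of $\cR$ to $o$. Let $\mm$ be the probability law on configurations with
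\[
\mm(\omega)\ \propto\ \prod_{i\in\cR}\theta_{ia_i}A(j_i\mid i,a_i).
\]
The total weight is positive because $\cR$ is irreducible. In the \emph{configuration chain} the root moves to $o'=j_o$, and the pair at $o'$ is redrawn with probabilities $\theta_{o'a}A(j\mid o',a)$. The pair $(o,a_o)$ then evolves as $Z_t$ does.

\begin{lemma}\label{lem:tree}
The law $\mm$ is invariant for the configuration chain. With $W=\exp\sum_{i\in\cR}\psi_{ia_i}$,
\begin{equation}\label{tilt}
\mu_{\theta^\psi}f=\frac{\esp_\mm[Wf(o,a_o)]}{\esp_\mm W}\qquad\text{for all }\psi\in\mathbb R^\cZ .
\end{equation}
Consequently $e^{-2\|\psi\|}\pi\le\pi_{\theta^\psi}\le e^{2\|\psi\|}\pi$ and $|G^f(z)|\le\mu|f|$.
\end{lemma}

\begin{proof}
A move yields a configuration, since all arrows lead to $o'$ whatever the arrow out of $o'$ is. Fix a configuration $\omega'$ with root $o'$, and put a candidate old pair $(a,j)$ at $o'$. The resulting graph has exactly one cycle, and this cycle contains $o'$. The old root must lie on the cycle and point to $o'$, and exactly one state does so. Hence each $(a,j)$ gives exactly one predecessor of $\omega'$. The probability flow from it to $\omega'$ is $\mm(\omega')\theta_{o'a}A(j\mid o',a)$. Summing over $(a,j)$ proves invariance.

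The law of $(o,a_o)$ under $\mm$ is therefore $\mu$. Replacing $\theta$ by $\theta^\psi$ preserves $\cR$ and multiplies $\mm(\omega)$ by a constant times $W$. This proves \eqref{tilt}. The last two claims follow from $|\log W|\le\|\psi\|$ and from $G^f(i,a)=\mathrm{Cov}_\mm(f,\mathbf 1\{a_i=a\})$, where the indicator is $0$ for $i\notin\cR$.
\end{proof}

\subsection{Existence of Descent Directions}

For the rest of this section the model is feasible, $\theta^*$ solves \eqref{cmdp}, and $\theta$ is positive. Put $\Gamma=C(\theta)-C^*$, which may be negative, and $\Psi=\Psi(\theta)$.

\begin{lemma}\label{lem:dom}
If $s\in[0,1]$ and $s\Gamma+\Psi>E\nu$, then some direction satisfies $s\ell_C+\ell_\Psi\le-\rho/2$.
\end{lemma}

\begin{proof}
Suppose that none does. Write the maximum in $\ell_\Psi$ as a maximum over $\lambda\ge0$ with $\sum_l\lambda_l\le1$. The minimax theorem gives such a $\lambda$ for which, with $f=sc+\sum_l\lambda_l\beta_l\in[0,2]$,
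\[
\bigl(\lambda\cdot B(\theta)-v(\theta)\bigr)-\eta\|G^f+r\|_\infty\ge-\rho/2 .
\]
Both terms on the left are nonpositive. So $v(\theta)\le\lambda\cdot B(\theta)+\rho/2$ and $\|G^f+r\|_\infty\le\nu/2$. With $D=D_\theta^{f-b}$, the second inequality implies
\begin{equation}\label{stat}
\theta_{ia}\bigl(\pi(i)D(i,a)+U\nu\bigr)\ge\nu/2\qquad\text{for all }(i,a).
\end{equation}

Let $F=\{i:\pi(i)<\sigma\}$. For $i\notin F$, \eqref{stat} gives $D(i,a)\ge-U\nu/\pi(i)\ge-b(i)$. For $i\in F$ we have $b(i)\ge1/\eta\ge2H$. Let $\tilde\theta$ agree with $\theta$ on $F$ and with $\theta^*$ elsewhere, and let $\tilde\pi,\tilde\mu$ be its invariant laws. Applying \eqref{diff} to the pairs $(\tilde\theta,\theta)$ and $(\tilde\theta,\theta^*)$ gives
\[
\tilde\mu(f-b)-\mu(f-b)\ge-\sum_{i\notin F}\tilde\pi(i)b(i),\qquad
\tilde\mu f-\mu_{\theta^*}f\le2H\tilde\pi(F).
\]
Therefore
\[
\mu f\le\tilde\mu f-\sum_{i\in F}\tilde\pi(i)b(i)+\mu b\le\mu_{\theta^*}f+2|S|U\nu .
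\]
Since $B_l(\theta^*)\le0$ for all $l$, it follows that $s\Gamma+v(\theta)\le2|S|U\nu+\rho/2\le3\Lambda\nu$.

Finally, $D\le H(2+2/\eta)\le\eta^{-2}$. So \eqref{stat} gives $1/\theta_z\le2/(\eta\rho)+2U\le1/(\eta\tau)$. Also $2(1+\sigma)/(\pi(i)+\sigma)\le2+2/\sigma\le1/(\eta\tau)$. Hence $R(\theta)\le3\Lambda\iota$, and $s\Gamma+\Psi\le E\nu$. This contradicts the hypothesis.
\end{proof}

\subsection{One Iteration}

Call the estimates \emph{accurate} for the model if each of the following is at most $K_0\tau$:
\begin{itemize}
\item the errors of the $\hat B_l$;
\item the errors of the entries of $\hat G^c$, $\hat G^{\beta_l}$ and $\frac\eta2\hat G^{\hat b}$, the last measured against $\frac\eta2G^{\hat b}$;
\item the $\ell_1$ errors of $\hat\pi$ and of every $\hat\pi^\kappa$.
\end{itemize}
Here $K_0$ is an absolute constant, independent of $\chi$, that is fixed in Section \ref{sec:track}.

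\begin{lemma}\label{lem:step}
If $\chi$ is large enough, an iteration with accurate estimates has the following properties. First, $|\hat\Psi-\Psi|\le\nu$. Second, $|\hC-\ell_C|$ and $|\hP-\ell_\Psi|$ are at most $\rho/100$ on all directions. Third, the chosen direction $x$ and the new policy $\theta^+$ satisfy
\[
C(\theta^+)-C(\theta)\le\hC(x)+\rho/100,\qquad \Psi(\theta^+)-\Psi(\theta)\le\hP(x)+\rho/100 .
\]
\end{lemma}

\begin{proof}
Since $\rho=\chi\tau$ and $\nu=\chi\tau/\eta$, it suffices to prove the claims with $K\tau$ in place of $\rho/100$ and $K\tau/\eta$ in place of $\nu$.

\emph{Estimation errors.} As a function of $\pi$, $\nu R$ is $(2/\eta)$-Lipschitz in $\ell_1$. This gives the first claim. By Lemma \ref{lem:tree},
\[
|G^{\hat b}(z)-G^b(z)|\le\sum_i\pi(i)|\hat b(i)-b(i)|\le\frac{2U\nu}\sigma\|\hat\pi-\pi\|_1\le\frac{2K_0\tau}\eta .
\]
This term is multiplied by $\eta$ in $\ell_\Psi$, so the second claim follows.

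\emph{Calibration.} Put $\res(\kappa)=\sum_i|\kappa_i\pi^\kappa(i)-\pi(i)|$. By \eqref{diff},
\begin{equation}\label{lin}
\mu_{\theta[\kappa]}f-\mu f=\eta\sum_i\kappa_i\pi^\kappa(i)\sum_a\theta_{ia}x_{ia}D^f_\theta(i,a).
\end{equation}
If $\spn f\le1$, the right side differs from $\eta\langle G^f,x\rangle$ by at most $\eta H\res(\kappa)\le\res(\kappa)$. We show that the final gains have $\res(\kappa)\le K\tau$.

Let one round change $\kappa$ to $\kappa'$, and put $\xi=K_0\tau$. By Lemma \ref{lem:tree} there are $\kappa_i^\circ\in[e^{-8\eta},e^{8\eta}]\subset[1-10\eta,1+10\eta]$ with $\kappa^\circ_i\pi^\kappa(i)=\pi(i)$. Comparing the minimizers $\kappa'_i$ with $\kappa^\circ_i$ gives $\sum_i|\kappa'_i\hat\pi^\kappa(i)-\hat\pi(i)|\le3\xi$. Hence $\sum_i|\kappa_i'\pi^\kappa(i)-\pi(i)|\le6\xi$. Applying \eqref{diff} to indicators of sets of states gives
\[
\|\pi^{\kappa'}-\pi^\kappa\|_1\le2\eta H\sum_i\pi^\kappa(i)|\kappa'_i-\kappa_i|\le2\eta H(\res(\kappa)+6\xi).
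\]
As $\eta H\le1/16$, we obtain
\[
\res(\kappa')\le6\xi+2\|\pi^{\kappa'}-\pi^\kappa\|_1\le\tfrac14\res(\kappa)+8\xi .
\]
The initial residual is at most $2$, so after $\iota$ rounds it is at most $K\tau$. Thus $C$ and $v$ change by their predicted amounts up to $K\tau$.

\emph{The barrier.} We use $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$. The first sum in $\nu R$ increases by at most
\[
-\eta\nu\sum_{i,a}(x_{ia}-\bar x_i)+14U\eta^2\nu
=-\eta\nu\sum_{i,a}x_{ia}(1-|\cU_i|\theta_{ia})+14U\eta^2\nu .
\]
Since $|\pi^\kappa-\pi|\le10\eta\pi$, the second sum increases by at most $-(\pi^\kappa-\pi)b+200|S|U\eta^2\nu$. By \eqref{lin},
\[
(\pi^\kappa-\pi)b=\eta\sum_{i\in\cR}\frac{\kappa_i\pi^\kappa(i)}{\pi(i)}\sum_ax_{ia}G^b(i,a).
\]
The ratios are within $25\eta$ of $1$, and $|G^b|\le\mu b\le2|S|U\nu$. Altogether $\nu R$ increases by at most $\eta\langle r,x\rangle+K\Lambda\eta^2\nu$. Since $\Lambda\eta^2\nu=\tau$, this and the second claim prove the third.
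\end{proof}

\subsection{One Stage}

Put $\Phi=\Gamma+\Psi$. The next result says that $\Psi$ stays small while $\Phi$ falls geometrically. The geometric rate is what allows the algorithm to follow a jump of $C^*$.

\begin{proposition}\label{prop:stage}
Suppose that a stage passes the test in Step 1 and starts with $\Psi\le12E\nu$. As long as the estimates are accurate, the values $\Psi^+,\Phi^+$ after each iteration satisfy
\[
\Psi^+\le\max\{\Psi,5E\nu\},\qquad \Phi^+\le\max\{\Phi,12E\nu\}.
\]
If the estimates are accurate throughout the stage, it ends with $\Psi\le5E\nu$ and $\Phi\le12E\nu$.
\end{proposition}

\begin{proof}
If $s\Gamma+\Psi>E\nu$ holds at two points $s_0,s_1\in[0,1]$, it holds between them. Lemma \ref{lem:dom}, the minimax theorem and Lemma \ref{lem:step} then give a single direction $x$ with
\begin{equation}\label{two}
s\,\hC(x)+\hP(x)\le-\rho/3\qquad\text{for }s=s_0\text{ and }s=s_1 .
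\end{equation}
By convexity, $\hP(yx)\le y\hP(x)$ for $y\in[0,1]$. We treat the three rules in turn, assuming inductively that $\Psi\le12E\nu$.

\emph{Rule (A).} Lemma \ref{lem:step} gives $\Psi^+\le\Psi-\rho/5$ and $\Phi^+\le\Phi$.

\emph{Rule (B).} Here $\Psi>2E\nu$. If $\Phi>E\nu$, then \eqref{two} at $s=0,1$ would make (A) applicable. So $\Phi\le E\nu$, and $\Gamma<-E\nu$. Use \eqref{two} with $s_0=0$ and $s_1=E\nu/|\Gamma|$. It gives $\hP(x)\le-\rho/3$ and $s_1\hC(x)\le|\hP(x)|$. Multiplying $x$ by $\rho/(4|\hP(x)|)$ yields a direction with
\[
\hP\le-\rho/4,\qquad \hC\le\frac\rho{4s_1}=\frac{\eta|\Gamma|}{4E}\le|\Gamma| .
\]
So the program in (B) is feasible, and its value is at most $|\Gamma|-\rho/4$. Hence $\Psi^+\le\Psi-\rho/5$ and $\Phi^+\le\Phi+|\Gamma|=\Psi\le12E\nu$.

\emph{Rule (C).} Here $\Psi\le4E\nu$, and $\Psi^+\le\Psi+\rho/3\le5E\nu$. The direction $0$ is allowed, so $\Phi^+\le\Phi+\rho/50$. If $\Phi\le8E\nu$, this gives $\Phi^+\le12E\nu$.

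If $\Phi>8E\nu$, then $\Gamma\ge\Phi/2>4E\nu$. Use \eqref{two} with $s_0=2E\nu/\Gamma<1/2$ and $s_1=1$. Since (A) does not apply, this $x$ must have $\hC(x)<0$ and $\hP(x)>-\rho/4$. Therefore
\[
s_0|\hC(x)|\ge\hP(x)+\rho/3\ge\rho/12 .
\]
Multiplying $x$ by $\rho/(12s_0|\hC(x)|)$ yields a direction with $\hP\le\rho/12$ and $\hC=-\rho/(12s_0)$. It is allowed in (C), so
\[
\Phi^+-\Phi\le-\frac\rho{12s_0}+\frac\rho{12}+\frac\rho{50}\le-\frac\rho{32s_0}\le-\frac{\eta\Phi}{128E}.
\]
In both cases, rule (C) gives $\Phi^+\le\max\{(1-\eta/(128E))\Phi,\ 12E\nu\}$.

This proves the first assertion. Let $n_C$ be the number of iterations that use (C). Since $\Psi\ge0$,
\[
0\le12E\nu-(M-n_C)\rho/5+n_C\rho/3,
\]
and hence $n_C\ge3M/8-23E/\eta\ge128E\iota/\eta$. After the first of these iterations $\Psi$ stays at most $5E\nu$. Initially $\Phi\le1+12E\nu$, so at the end $\Phi\le\max\{e^{-\iota}(1+12E\nu),12E\nu\}=12E\nu$.
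\end{proof}

\section{Phantom Estimation without Knowledge of the Model}

We now analyze \eqref{est}. Write $\|Y\|_{L^q}=(\esp|Y|^q)^{1/q}$.

\begin{theorem}\label{thm:est}
Let $A$ satisfy Assumption \ref{as}, let $f:\cZ\to[0,1]$, let $\theta$ be any policy, and put $J(\psi)=\mu_{\theta^\psi}f$. Apply $\theta$ from any initial state. Suppose that for all $t\le N$ and $z\in\cZ$, the law $A_t(\cdot\mid z)$ is within total variation distance $d$ of $A(\cdot\mid z)$, and $f_t(z)\in[0,1]$ is within $d$ of $f(z)$. Let $q\ge2$.
\begin{itemize}
\item[(a)] If $\|\psi\|\le1/40$, then
\[
\|\hat J_N(\psi)-J(\psi)\|_{L^q}\le K\bigl(\sqrt{qH/N}+Hd\bigr).
\]
\item[(b)] If $\|x\|\le1$ and $k\ge1$, then
\[
\Bigl\|\frac{\partial^k}{\partial y^k}\bigl(\hat J_N(yx)-J(yx)\bigr)\Big|_{y=0}\Bigr\|_{L^q}\le K\,k!\,40^k\bigl(\sqrt{qH/N}+Hd\bigr).
\]
\item[(c)] If $A_t=A$ and $f_t=f$ for all $t$, then $\hat J_N(\psi)\to J(\psi)$ almost surely for every $\psi\in\mathbb R^\cZ$.
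\end{itemize}
\end{theorem}

\begin{remark}
1. Mixed derivatives follow by polarization. At an interior point $\alpha$ of the spherical parameterization of \cite{KV}, take $\psi=\log\theta(\alpha')-\log\theta(\alpha)$ and differentiate in $\alpha'$. The case $k=1$, $d=0$ then gives a consistent parameter free gradient estimator, as in their Theorem 3, now with a rate.

2. The record may take arbitrarily long to reach equilibrium, because some states may be very rare. The proof avoids waiting for it by showing that a wrong initial record has only a small relative effect.
\end{remark}

\begin{proof}
We prove (a) for complex $\psi$, defining $J(\psi)$ by the right side of \eqref{tilt}. All weights satisfy $|W-1|\le e^{1/40}-1<0.03$. So $J$ and $\hat J_N$ are analytic near the ball $\|\psi\|\le1/40$, and have modulus at most $1.1$ on it. In particular (a) is trivial for $N<H$, and we assume $N\ge H$.

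Put $\phi_t=W_t(f(Z_t)-J(\psi))$, so that $|\phi_t|\le3$. For the system with the constant kernel $A$, initial state $i$ and an arbitrary initial record $\ba$, define
\[
V_n(i,\ba)=\esp\sum_{t=1}^n\phi_t,\qquad \bar V=\max_{n\le N}\max_{i,\ba}|V_n(i,\ba)| .
\]

\emph{Step 1: changing the initial record.} Run one trajectory with two initial records $\ba$ and $\ba'$. The weights satisfy $W'_t=g_tW_t$, where
\[
g_t=\exp\sum_{j\notin\{X_1,\dots,X_t\}}(\psi_{j,a'_j}-\psi_{j,a_j}).
\]
Set $g_0=1$. Each state leaves the sum at most once, so $\sum_{t\ge1}|g_t-g_{t-1}|\le4\|\psi\|e^{2\|\psi\|}\le1/8$. Summation by parts gives
\[
\sum_{t=1}^n(\phi'_t-\phi_t)=\sum_{t=1}^n(g_t-g_{t-1})\sum_{s=t}^n\phi_s .
\]
The factor $g_t-g_{t-1}$ is determined by the history up to $X_t$. Given that history, the inner sum has mean $V_{n-t+1}(X_t,\ba(t-1))$. Hence
\begin{equation}\label{record}
|V_n(i,\ba')-V_n(i,\ba)|\le\bar V/8 .
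\end{equation}

\emph{Step 2: $\bar V\le48H$.} Let $V_n^0(i)$ be the value of $V_n$ at the blank record. Draw a configuration from $\mm$. Start the system at $j_o$, with the record $(a_i)_{i\in\cR}$ and blanks elsewhere. By Lemma \ref{lem:tree}, $X_1$ has law $\pi$ and every $\phi_t$ has mean zero. So \eqref{record} gives $|\pi V_n^0|\le\bar V/8$.

Now start from any $(i,\ba)$. Shifting the time range of a sum by $s$ changes at most $2s$ terms, so
\[
|V_n(i,\ba)-\esp V_n(X_{s+1},\ba(s))|\le6s .
\]
Average over $s=0,\dots,8H-1$, and use \eqref{record} to replace $V_n(X_{s+1},\ba(s))$ by $V^0_n(X_{s+1})$. By \eqref{cesaro}, applied to the real part of a suitable unimodular multiple of $V_n^0$, the average of $\esp V_n^0(X_{s+1})$ is within $2H\bar V/(8H)$ of $\pi V^0_n$. Thus
\[
\bar V\le24H+\bar V/8+\bar V/4+\bar V/8,
\]
which proves the claim.

\emph{Step 3: the time varying system.} Along the actual trajectory put
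\[
Y_t=\sum_{s\le t}\phi_s+V_{N-t}(X_{t+1},\ba(t)),\qquad 0\le t\le N .
\]
Under the kernel $A$ this would be a martingale. Under $A_t$, the conditional mean of each increment therefore has modulus at most $2\bar Vd$. Over at most $H$ steps, $Y$ changes by at most $3H+2\bar V\le99H$. Split the batch into $\lceil N/H\rceil$ such blocks, and subtract from each block increment its conditional mean. The Azuma--Hoeffding inequality, applied to the real and imaginary parts, gives
\[
\Bigl\|\sum_{t=1}^N\phi_t\Bigr\|_{L^q}\le\bar V+2\bar VdN+K\sqrt{qHN}.
\]
Divide by $|\sum_tW_t|\ge N/2$. Replacing $f$ by $f_t$ changes the quotient by at most $2d$. This proves (a).

For (b), apply Cauchy's formula on the circle $|y|=1/40$, followed by Minkowski's inequality and (a).

For (c), the trajectory almost surely enters $\cR$ and visits all of its states. From then on, the current state together with the last action and successor at each state of $\cR$ forms a configuration. Indeed, each arrow other than the one at the root points to a state visited more recently. This configuration follows the configuration chain. That chain has only one closed class, because running through a fixed path that covers $\cR$ produces the same configuration from any start. The states outside $\cR$ contribute a constant factor to $W_t$, which cancels in the limit. The ergodic theorem and \eqref{tilt} complete the proof.
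\end{proof}

\section{Learning Based Tracking of Time Varying Constrained MDPs}\label{sec:track}

Let $n_*=M(\iota+2)H(|S|+\iota)\tau_*^{-2}$ be the length of a stage at resolution $\tau_*$. Define the window and the accuracy
\[
w=4n_*=O(\Lambda^4\iota^4\tau_*^{-2}),\qquad \epsilon=72\chi^2\Lambda^2\iota\,\tau_* .
\]
Thus $\epsilon$ is the value of $12E\nu$ at resolution $\tau_*$.

\begin{theorem}\label{thm:track}
Run the algorithm of Section \ref{guide} on any sequence of models. Let $t>w$ be a time at which $\cM_t$ is feasible and satisfies Assumption \ref{as}, and suppose that
\begin{equation}\label{window}
d(\cM_s,\cM_t)\le\tau_*/H\qquad\text{for }t-w\le s\le t .
\end{equation}
Then $\prob(e_t\le\epsilon)\ge1-\delta$. This also holds conditionally on any history before time $t-w$.
\end{theorem}

\begin{remark}
Nothing is assumed about the models before time $t-w$, and the algorithm has no horizon. So it recovers within $w$ steps from a jump of any size. By conditioning, the theorem also covers an exogenous random sequence of models. Replacing $\delta$ by $\delta/T$ gives the conclusion at $T$ instants simultaneously.
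\end{remark}

\begin{proof}
All quantities are computed in $\cM_t$, and we condition on the history before $t-w$.

\emph{Accuracy.} At most $w$ batches lie in $[t-w,t-1]$. The policy, the vector $\psi$ and the function $\hat b$ used by a batch are fixed when it starts. So Theorem \ref{thm:est} applies conditionally, with $Hd=\tau_*\le\tau$. The $\ell_1$ error of a probability vector is twice its largest error on a set. Accuracy of one batch therefore involves at most $2^{|S|}+(L+2)\Lambda$ scalar estimates, each for a function with values in $[0,1]$.

We have $\log w\le K\iota$ with $K$ independent of $\chi$, since $\iota\ge\log_2(1/(\eta\tau_*))$. Take $q=|S|+K'\iota$ with a large absolute $K'$. By Markov's inequality, each error exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. By the choice of $N$, this threshold is at most $K_0\tau/2$ for an absolute constant $K_0$. This fixes $K_0$, and Lemma \ref{lem:step} then fixes $\chi$. A union bound shows that, with probability at least $1-\delta$, all these batches are accurate. We work on this event.

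\emph{Restarts.} Some stage starts between $t-w$ and $t-w+n_*$. If it passes the test in Step 1, it starts with $\Psi\le12E\nu$. If not, the algorithm returns to Step 0 after one batch. The uniform policy at $\tau=1$ has $v\le1\le\nu$ and $R\le3\Lambda\iota$. So the new stage starts with $\Psi\le E\nu$ and passes the test.

In both cases Proposition \ref{prop:stage} applies, and the stage ends with $\Psi\le5E\nu$. Halving $\tau$ halves $\nu$ and $\sigma$. It increases $R$ by at most $2U|S|\log2\le R$, so it does not increase $\Psi$. The next stage therefore starts with $\Psi\le10E\nu$, in terms of its own $\nu$, and passes the test. By induction there is no further restart before time $t$.

\emph{Conclusion.} Stage lengths grow by a factor of $4$ until they reach $n_*$. So one of these stages, at resolution $\tau_*$, is completed by time $t-w+n_*+n_*/3+4n_*/3<t$. At its end $\Psi\le\epsilon$ and $\Phi\le\epsilon$. By Proposition \ref{prop:stage}, every later iteration completed before $t$ preserves both bounds. The applied policy changes only when an iteration is completed. Hence $v_t(\theta_t)\le\Psi\le\epsilon$ and $C_t(\theta_t)-C_t^*\le\Phi\le\epsilon$.
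\end{proof}

\begin{corollary}\label{cor}
(a) Suppose that every $\cM_t$ is feasible and satisfies Assumption \ref{as}, and that $d(\cM_t,\cM_{t+1})\le\Delta$ for all $t$, where $0<\Delta\le1$. For a suitable $\tau_*$ we have $w=\tilde O(\Delta^{-2/3})$ and, at each $t>w$, with probability at least $1-\delta$,
\[
e_t\le K\Lambda^{11/3}\,\Delta^{1/3}\log^{7/3}\frac{\Lambda(L+2)}{\Delta\delta}.
\]
(b) In Theorem \ref{thm:track}, suppose also that some policy has $B_l\le-\zeta$ for all $l$ in $\cM_t$, where $\zeta\ge\epsilon$. Run the algorithm with thresholds $\gamma_l-\epsilon$. Then, with probability at least $1-\delta$, $\theta_t$ satisfies the original constraints exactly and $C_t(\theta_t)\le C_t^*+\epsilon+\epsilon/\zeta$.
\end{corollary}

\begin{proof}
(a) Take the smallest dyadic $\tau_*\le1$ with $Hw\Delta\le\tau_*$, so that \eqref{window} holds. If there is none, take $\tau_*=1$; the bound then follows from $e_t\le1$. Otherwise $\tau_*\ge\Delta^{1/3}$, and minimality gives $\tau_*^3\le K\Lambda^5\iota^4\Delta$. Substitute this in $\epsilon$.

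(b) The measures $\mu_\theta$ form a convex set, since they are the probability solutions of the linear balance equations. Mix the optimal measure with the strictly feasible one, giving the latter weight $\epsilon/\zeta$. This shows that the tightened problem is feasible, with value at most $C_t^*+\epsilon/\zeta$. Apply Theorem \ref{thm:track} to that problem.
\end{proof}

\section{Perspective. Limits of Estimation and Tracking}

The following bounds hold for all methods, including those that estimate the transition probabilities. Each uses two states and two actions. In (b) and (c), $H=2$, the cost is known, and there are no constraints.

\begin{theorem}\label{thm:low}
\begin{itemize}
\item[(a)] For each $k\ge0$ there is $K_k$ with the following property. If $N\ge H\ge2$ and $Hd\le1/2$, every estimator of the $k$th derivative in Theorem \ref{thm:est} has $L^2$ error at least $(\sqrt{H/N}+Hd)/K_k$ on some instance.
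\item[(b)] Let $\Delta$ be sufficiently small and $T=\lfloor1/(4\Delta)\rfloor$. There are two sequences of models of speed at most $\Delta$, both affine in $t\le T$, with the following property. Any controller that has $\esp e_t\le\varepsilon$ on both, for all $\Delta^{-8/9}\le t\le T$, satisfies
\[
\varepsilon\ge K^{-1}\bigl(\Delta/\log(1/\Delta)\bigr)^{1/3}.
\]
\item[(c)] Let $0<\Delta\le\varepsilon\le1/100$. Suppose that, for some $t_0$, a controller has $\esp e_t\le\varepsilon$ for all $t\ge t_0$ on every sequence of speed at most $\Delta$. Then $\limsup_t\esp e_t\ge\Delta/(K\varepsilon^2)$ on some constant model.
\end{itemize}
\end{theorem}

\begin{remark}
Part (b) matches Corollary \ref{cor}(a), taken with $\delta=\Delta$, up to logarithms. It even allows a much longer transient than $w$. By (c), a controller that is rate optimal at speed $\Delta$ has error of order $\Delta^{1/3}$, up to logarithms, on some constant model. So a tuning parameter such as $\tau_*$ cannot be avoided.
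\end{remark}

\begin{proof}
(a) Let $S=\{0,1\}$, with transitions that ignore the action. The move $1\to0$ has probability $1/H$. The move $0\to1$ has probability $1/H$ in one model and $(1+\xi)/H$ in the other, where $0\le\xi\le1/2$. Both satisfy Assumption \ref{as}, since $\spn Q\le(1+H/2)\spn f$. Their values of $\pi(1)$ differ by at least $\xi/5$.

Let $f$ and $x$ both be the indicator of the pair $(1,1)$. Then $J(yx)=\pi(1)\varsigma(y+y_0)$, where $\varsigma$ is the logistic function and $\theta_{11}=\varsigma(y_0)$. Choose $y_0$ with $\varsigma^{(k)}(y_0)\ne0$. The two targets now differ by at least $|\varsigma^{(k)}(y_0)|\xi/5$.

The Kullback--Leibler divergence of the second trajectory law from the first is at most $2N\xi^2/H$. With $\xi=\frac12\sqrt{H/N}$, Pinsker's inequality bounds the total variation distance by $1/2$, and the two point method \cite{Tsy} gives the first term. With $\xi=Hd$, data from the first model satisfy the hypothesis of Theorem \ref{thm:est} for both models. This gives the second term.

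(b) Let $S=\{0,1\}$ and $c(i,a)=i$. The next state is $1$ with probability $1/2$ under action $0$, and with probability $1/2+g_t$ under action $1$, where $|g_t|\le1/4$. The Dobrushin coefficient is at most $1/2$, so $H=2$ is valid. Both states have invariant mass at least $1/4$, and $C_t(\theta)=1/2+g_t\sum_i\pi_\theta(i)\theta_{i1}$. Hence
\begin{equation}\label{ex}
e_t\ge\tfrac14g_t\max_i(\theta_t)_{i1}\quad\text{if }g_t>0,\qquad
e_t\ge\tfrac14|g_t|\bigl(1-(\theta_t)_{01}\bigr)\quad\text{if }g_t<0 .
\end{equation}
Consider two sequences $g^\pm$ with $g_t^\pm=\pm\xi$ at a given time $t$. Let $\prob^\pm$ be the laws of the history up to the choice of $\theta_t$. By \eqref{ex}, Pinsker's inequality and the chain rule,
\begin{equation}\label{lecam}
\esp^+e_t+\esp^-e_t\ge\frac\xi4\bigl(1-\sqrt{\mathrm{KL}/2}\bigr),\qquad
\mathrm{KL}\le6\sum_{s<t}(g_s^+-g_s^-)^2\,\prob^+(u_s=1).
\end{equation}

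Take $g_s^\pm=\Delta(T-s)/2\pm\xi s/T$, where $\xi=\xi_0(\Delta/\log(1/\Delta))^{1/3}$ and $\xi_0$ is a small absolute constant. Both sequences have speed at most $\Delta$ and satisfy $|g^\pm_s|\le1/4$. We may assume $\varepsilon\le\xi$. For $\Delta^{-8/9}\le s<T$, \eqref{ex} gives $\prob^+(u_s=1)\le8\xi/(\Delta(T-s))$. So at $t=T$,
\[
\mathrm{KL}\le K\xi^2\Bigl(\frac{\Delta^{-8/3}}{T^2}+\frac\xi\Delta\log\frac1\Delta\Bigr)\le K\xi_0^2\le\frac12 .
\]
Now \eqref{lecam} gives $\varepsilon\ge\xi/16$.

(c) In the same family put $\xi=20\varepsilon$, $n=\lceil2\xi/\Delta\rceil$ and $g^+\equiv\xi$. For any $t>t_0+n$, let $g^-$ equal $\xi$ until time $t-n$, decrease linearly to $-\xi$ at time $t$, and then stay constant. The first inequality in \eqref{lecam} forces $\mathrm{KL}\ge1/2$. The second, with \eqref{ex}, gives $\mathrm{KL}\le96\xi\sum_{t-n<s<t}\esp^+e_s$. So some $s$ in this range has $\esp^+e_s\ge1/(192\xi n)\ge\Delta/(K\varepsilon^2)$. Let $t\to\infty$.
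\end{proof}

\section{Conclusions and Extensions}

Recording the last action in each state is enough to estimate, from one trajectory, the cost of a unichain MDP as a function of the policy, together with all its derivatives. A policy gradient algorithm can therefore correct a large step before applying it. The resulting controller tracks the global constrained optimum at every instant, at the optimal rate in the speed of the drift up to logarithms.

Three limitations remain. The algorithm needs an upper bound on $H$. The powers of $\Lambda$ and the absolute constants in Theorem \ref{thm:track} are large, and we do not claim that they are optimal. Finally, the guarantees concern the estimator and algorithm introduced here, and we have not shown that the short batch primal dual recursion of \cite{KV} attains them.

\end{document}
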